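# Angluin Learning without a Teacher: Probabilistic Systems from a Rewindable Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barlocco and Kupke used Angluin's method to learn the bisimulation quotient of a possibly infinite Markov chain, and left open how to answer the learner's queries. We give a learner for probabilistic systems that needs no teacher. It only uses a simulator that can be restarted from any state it has produced, and it never looks inside a state. Suppose that the quotient has $n$ states and that we are given an efficient experiment making $m$ simulator calls, possibly adaptive and branching. With high probability the learner returns a system with at most $n$ states on which the outcome of this experiment is $\varepsilon$-close in total variation to the true one. Its running time is polynomial in $n$, $m$, $1/\varepsilon$ and the alphabet sizes. In particular, hidden Markov models are properly learnable in polynomial time from such a simulator, with no rank, mixing or separation assumption. If the experiment separates inequivalent states by a known margin, we also recover the quotient, given bounds on its size and its least transition probability. Without a margin this can take exponentially many calls.

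**Keywords:** automata learning, coalgebra, probabilistic bisimulation, hidden Markov models

## 1 Introduction

A very large system may have only a few different behaviours. Partition refinement finds them by visiting every state. Learning promises to find them at a cost that depends on how many behaviours there are.

Barlocco and Kupke [2] made this precise with $L^{co}$, a coalgebraic version of Angluin's $L^*$ algorithm [1] in which tables are viewed as filtrations. Their new example was the bisimulation quotient of a Markov chain. However, $L^{co}$ relies on a teacher who evaluates modal formulas and refutes wrong conjectures. The authors leave open how fast the queries can be answered, and they single out the construction of counterexamples as the main challenge. A teacher who has to inspect the whole system would cancel the benefit of learning.

In this paper we remove the teacher for probabilistic systems. Our algorithm $L^{sim}$ constructs its own counterexamples, and its entire running time is polynomial in the size of the quotient.

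### 1.1 What the algorithm learns

Sampling cannot decide bisimilarity efficiently: there are inequivalent states of an $n$-state chain that look exactly alike in all experiments of length $2^{\Omega(n)}$ (Proposition 2). We therefore measure accuracy relative to an *experiment*. This is a randomised program that interacts with the system for $m$ steps and may return to earlier states. Examples are a run under a scheduler, a test in the style of Larsen and Skou [5], and a statistical model checker for nested formulas.

Our main result, Theorem 1, says the following.

> Given a simulator for a system with $n$ behavioural classes and an experiment of length $m$, one can compute in polynomial time, with high probability, a system with at most $n$ states that reproduces the outcome of the experiment up to $\varepsilon$ in total variation.

The learner does not know $n$. Classes may be arbitrarily rare and arbitrarily hard to tell apart. The quotient may even be infinite, in which case $n$ is a covering number.

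Section 4 derives four consequences:

- Hidden Markov models are learnable from such a simulator in polynomial time, by models with no more states than the target.
- For Markov chains and a fixed nesting depth, a single model learned in polynomial time approximately preserves all negation-free, time-bounded probabilistic path formulas.
- Accuracy in *all* experiments of length $m$ requires fewer than $n^2$ hints from a teacher who merely names an experiment in which the conjecture fails.
- An experiment that separates the classes by a known margin yields the quotient itself, given bounds on its size and its least transition probability.

### 1.2 Means to learn

The learner holds a pointer to the initial state and has one operation. It passes a pointer and an action to the simulator, and receives a random output and a pointer to the successor. Old pointers stay valid. They cannot be inspected or compared. Any stochastic program whose memory can be saved and restored provides this interface. It is weaker than the access of $L^{co}$, which reads the exact transition structure at its stored states in addition to asking queries.

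The obvious approach is partition refinement by sampling: classify a state by sampling successors and classifying these with the previous classifier. Each refinement then multiplies the cost, which becomes exponential in $n$.

We avoid this nesting with two hybrid arguments that run in opposite directions. The first runs the real system and then switches to the conjecture. It reduces the search for a counterexample to a comparison of two explicit distributions. The second runs the conjecture and then switches to the real system. It converts the counterexample into a test that separates two real states. No test ever invokes the classifier, so every test has length at most $m$.

### 1.3 Related Work

The categorical learning algorithms that followed [2], such as [3, 4], retain the teacher. Sampling-based algorithms for probabilistic automata and MDPs [9, 10] assume that the visible history determines the state. Kiefer and Tang [15] estimate quotients of chains whose states and transition graph are known.

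For a fixed experiment the difficulty is computational. Polynomially many independent runs suffice if one may search through all $n$-state systems. But learning hidden Markov models from independent runs is as hard as learning parity with noise [6, 7], and the spectral algorithms [7, 8] need rank and conditioning assumptions.

Kakade, Krishnamurthy, Mahajan and Zhang [11] introduced conditional queries to get past this barrier. Liu and Moitra [12] showed that such queries suffice to learn every low-rank distribution in polynomial time. Their output is a sampler that solves convex programs, and is not a hidden Markov model. Their oracle also differs from ours: it conditions on any output history, whereas ours returns to a hidden state already visited. Neither result contains the other. We obtain a model of the same type as the target with no more states, and we cover actions and branching experiments.

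Azarmehr, Behnezhad, Ghafari and Sudan [13] study our kind of access for a *known* chain. They distinguish two of its states using nested classifiers, with a running time whose exponent grows with the number of states. The closest algorithm in spirit is that of Krishnamurthy, Li and Sekhari [14] for Block MDPs. It decodes states by evaluating test policies and refits its model when a prediction fails. Their theorem bounds sample complexity relative to a policy class, and assumes a reset distribution with good coverage.

Several of our tools are borrowed. Tables of states and tests come from [2]. Our reset runs are a probabilistic form of the counterexample analysis of Rivest and Schapire [16]. Our acceptance sets are Scheffé sets [17]. The new step is the efficient construction of counterexamples in Lemma 3.

## 2 Preliminaries

We write $\#Z$ for the cardinality of $Z$, $[r]$ for $\{1,\dots,r\}$, and $\mathcal D Z$ for the set of countably supported probability distributions on $Z$. Total variation distance is denoted by $\mathrm{TV}$. A simulator call, storing a pointer, and drawing a uniform element of $[r]$ each count as one computation step.

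### 2.1 Systems and simulators

Fix finite non-empty sets $A$ of actions and $O$ of outputs. A *system* is a coalgebra
$$\gamma:X\to \mathcal D(O\times X)^A ,$$
where $X$ may be infinite. A *pointed system* $(X,\gamma,x)$ also has an initial state. Two states are *behaviourally equivalent* if coalgebra morphisms identify them; here this is probabilistic bisimilarity. The equivalence classes carry a system, the *quotient*. If $\#A=1$ we speak of a *Markov chain*.

The operation $\mathrm{call}(y,a)$ returns a fresh independent sample $(o,y')$ from $\gamma(y)(a)$. It may be applied to $x$ and to every state returned earlier. Only $o$ is visible.

### 2.2 Experiments and tests

**Definition 1.** A *strategy* of length $m\ge1$ assigns to each word $u\in O^{t-1}$, $1\le t\le m$, a pair $e(u)=(p,a)$ with $0\le p<t$ and $a\in A$. A run of $e$ from $z_0$ performs, for $t=1,\dots,m$,
$$(o_t,z_t):=\mathrm{call}(z_p,a),\qquad\text{where }(p,a)=e(o_1\cdots o_{t-1}).$$
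The distribution of $o_1\cdots o_m$ is denoted by $P^e_{z_0}$. The strategy is *linear* if always $p=t-1$.

An *experiment* $E$ is a random strategy, given as a randomised program that computes a strategy once its coins are fixed. It is linear if all these strategies are. For states $y,z$, possibly of different systems, put
$$d_E(y,z)=\mathbb E_{e\sim E}\,\mathrm{TV}(P^e_y,P^e_z),\qquad d_m(y,z)=\max_e \mathrm{TV}(P^e_y,P^e_z).$$
Restricting the maximum to linear strategies defines $d^{\rm lin}_m$.

All three are pseudometrics. When we apply them to a pointed system we mean its initial state. Note that $d_E$ is the total variation distance between the complete views of the experimenter, coins included.

**Definition 2.** A *test* $g$ is a randomised procedure that takes a state $z$ of any system, makes at most $m$ calls, and accepts or rejects on the basis of its coins and the outputs. Its *own calls* are those made on the argument or on a state returned by an earlier own call. Its other calls descend from *stored* states, which are fixed in the description of $g$ and may belong to other systems. We write $g(z)$ for the acceptance probability. The test is *linear* if each own call after the first uses the state returned by the preceding own call.

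**Fact 1.** *We have $|g(y)-g(z)|\le d_m(y,z)$, and the same holds with $d_m^{\rm lin}$ if $g$ is linear. Behaviourally equivalent states have $d_m$-distance $0$.*

Indeed, the calls that are not own calls can be generated from coins independent of the argument. Fixing all coins leaves a strategy, padded to length $m$, and a set of accepted words. For the second claim, a morphism $f$ maps a run from $z$ to a run from $f(z)$ with the same outputs.

### 2.3 Likelihoods and estimates

Let $([r],\delta)$ be an explicitly given system with rational probabilities. A *position* consists of a strategy $e$, a step $t$, a word $o_1\cdots o_{t-1}$ and states $j_0,\dots,j_{t-1}\in[r]$. Given a position and $\nu\in\mathcal D(O\times[r])$, let $Q_\nu$ be the distribution of the word $o_t\cdots o_m$ obtained as follows: draw $(o_t,j_t)$ from $\nu$, and perform steps $t+1,\dots,m$ of $e$ in $([r],\delta)$.

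**Lemma 1.** *We have $\mathrm{TV}(Q_\nu,Q_{\nu'})\le \mathrm{TV}(\nu,\nu')$. For rational $\nu$, each value $Q_\nu(w)$ is exactly computable in polynomial time with at most $m$ evaluations of $e$. The same holds for $P^e_j(w)$, $j\in[r]$.*

*Proof.* The map $\nu\mapsto Q_\nu$ applies a Markov kernel, which gives the inequality.

The word $w=o_t\cdots o_m$ determines $(p_l,a_l)=e(o_1\cdots o_{l-1})$ for all $l>t$. For $h=m,\dots,0$ compute
$$\lambda_h(j)=\prod_{l>t,\ p_l=h}\ \sum_{j'\in[r]}\delta(j)(a_l)(o_l,j')\,\lambda_l(j').$$
Different calls on a state are independent given that state, so
$$Q_\nu(w)=\prod_{h<t}\lambda_h(j_h)\cdot\sum_{j}\nu(o_t,j)\lambda_t(j).$$
If $D$ is a common denominator of the input probabilities, all these numbers are multiples of $D^{-m}$ in $[0,1]$. Finally, $P^e_j$ is an instance with $t=1$. ∎

We use two standard bounds, which follow from the inequalities of Hoeffding, Cauchy–Schwarz and McDiarmid (see [17]).

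**Fact 2.** *The mean of $R$ independent copies of a $[0,1]$-valued variable exceeds its expectation by $\xi$ or more with probability at most $e^{-2R\xi^2}$, and likewise for deviations below.*

*If $\hat\mu$ is the empirical distribution of $K$ independent samples from a distribution $\mu$ on $L$ points, then $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\frac12\sqrt{L/K}$. Moreover, $\mathrm{TV}(\hat\mu,\mu)$ exceeds its expectation by $\xi$ or more with probability at most $e^{-2K\xi^2}$.*

## 3 The $L^{sim}$ algorithm

We introduce tables, describe the algorithm, and then prove termination and correctness. Throughout, we are given a simulator for $(X,\gamma,x)$, an experiment $E$ of length $m$, and $\varepsilon,\beta\in(0,1)$. We put
$$\eta=\frac{\varepsilon}{40m^2}.$$
The sample sizes $R$ and $K$ are specified in Section 3.2.

### 3.1 Approximate Filtrations & Tables

An *estimate* of $g(y)$ is the mean of $R$ fresh runs of $g$ on $y$. It is *accurate* if its error is at most $\eta$.

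**Definition 3.** A *table* $(S,\Sigma)$ consists of a list $S=(s_1,\dots,s_r)$ of states of $X$ with $s_1=x$, and a finite set $\Sigma$ of tests. To *fill* it is to compute and store an estimate $\hat g(s_i)$ for all $g\in\Sigma$ and $i\in[r]$.

To *classify* a state $y$, compute estimates $\hat g(y)$ for all $g\in\Sigma$ and return the least $i$ that minimises
$$\max_{g\in\Sigma}|\hat g(y)-\hat g(s_i)|,$$
where an empty maximum is $0$. We denote the result by $\kappa(y)$ and call the minimum the *residue* of this classification.

Once the table is filled, $\kappa$ is a fixed Markov kernel from $X$ to $[r]$. We do not require it to be nearly deterministic. Let $\mu_{y,a}$ be the distribution of $(o,\kappa(y'))$ for $(o,y')=\mathrm{call}(y,a)$, and let $\hat\mu_{y,a}$ be the empirical distribution of $K$ fresh samples from $\mu_{y,a}$.

**Definition 4.** The *filtration* of a filled table is the system on $[r]$ given by $\delta^*(i)(a)=\mu_{s_i,a}$. The *conjecture* is the pointed system $M=([r],\delta,1)$ with $\delta(i)(a)=\hat\mu_{s_i,a}$. It is *faithful* if $\mathrm{TV}(\delta(i)(a),\delta^*(i)(a))\le\eta$ for all $i$ and $a$.

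For $i\in[r]$, the expression $g(i)$ always refers to the state $i$ of $M$.

A *candidate* is a triple $(y,i,g)$ in which $g$ is a test and $y$ has been classified with result $i$. We remember the residue of that classification. The *gap* of the candidate is $|g(y)-g(s_i)|$.

**Definition 5.** The procedure $\mathrm{Reset}(g,i)$ runs $g$ on $s_i$, with the following intervention. Whenever an own call, say the $t$-th, returns a state $y_t$, it computes $i_t=\kappa(y_t)$, records the candidate $(y_t,i_t,g_t)$, and continues with $s_{i_t}$ in place of $y_t$.

Here $g_t$ is the *residual test*. It resumes $g$ from this point without further interventions, with its argument in place of $y_t$. All other states held by the run become stored states of $g_t$.

The next lemma takes the place of the truth lemma for filtrations [2, Lemma 3].

**Lemma 2.** *Let $M$ be faithful and let $g$ make at most $b$ own calls. If $G$ is the sum of the gaps of the candidates recorded by $\mathrm{Reset}(g,i)$, then*
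$$|g(s_i)-g(i)|\le b\eta+\mathbb E\,G.$$

*Proof.* Let $v_t$ be the probability that $g$ accepts $s_i$ when we intervene only at the first $t$ own calls. Thus $v_0=g(s_i)$.

The runs defining $v_{t-1}$ and $v_t$ can be coupled with $\mathrm{Reset}(g,i)$ until $y_t$ has been returned and classified; the first run ignores this classification. Given everything up to that point, they accept with probabilities $g_t(y_t)$ and $g_t(s_{i_t})$. If there is no $t$-th own call, the runs coincide. Summing over $t$ gives $|v_0-v_b|\le\mathbb E\,G$.

When we intervene at every own call, an own call on $s_j$ with action $a$ yields $(o,s_{j'})$ with $(o,j')\sim\mu_{s_j,a}$. So $v_b$ is the acceptance probability of $g$ at the state $i$ of the filtration. Coupling $\delta^*$ with $\delta$ at each own call gives $|v_b-g(i)|\le b\eta$. ∎

### 3.2 Description of the algorithm

The teacher is replaced by the following procedure, which we call a *probe*.

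- **P1.** Draw $e\sim E$ and a uniform $t\in[m]$. Perform steps $1,\dots,t-1$ of $e$ from $x$, obtaining a word $u$ and states $x_0=x,x_1,\dots,x_{t-1}$. Put $j_0=1$ and $j_l=\kappa(x_l)$ for $0<l<t$. This defines a position in $M$. Let $(p,a)=e(u)$, $y=x_p$ and $i=j_p$.
- **P2.** Compute $\nu=\hat\mu_{y,a}$. With respect to this position, let
$$W=\{w\in O^{m-t+1}\mid Q_\nu(w)>Q_{\delta(i)(a)}(w)\}.$$
- **P3.** For $o\in O$, define a test $g^o$. On argument $z$ it performs steps $t+1,\dots,m$ of $e$, taking $uo$ as the outputs so far and $j_0,\dots,j_{t-1},z$ as the states so far. The $j_l$ are stored states of $M$. It accepts if $o\,o_{t+1}\cdots o_m\in W$. Also define a test $g$, which on argument $z$ obtains $(o,z')=\mathrm{call}(z,a)$ and then runs $g^o$ on $z'$.
- **P4.** Obtain $(o,y')=\mathrm{call}(y,a)$ and $i'=\kappa(y')$.
- **P5.** Record the candidates $(y,i,g)$ and $(y',i',g^o)$, and run $\mathrm{Reset}(g,i)$ and $\mathrm{Reset}(g^o,i')$. If $p=0$, omit $(y,i,g)$; in that case $y=s_i$, so its gap would be $0$.

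The set $W$ is never listed, since membership is decided by Lemma 1. The tests $g$ and $g^o$ make at most $m$ and $m-1$ calls respectively. Hence a probe records at most $2m+1\le3m$ candidates and performs at most $K+3m$ classifications. If $E$ is linear, all recorded tests are linear.

The algorithm starts with $S=(x)$ and $\Sigma=\emptyset$. Round $k=1,2,\dots$ consists of these steps.

1. Fill the table and compute the conjecture $M$.
2. Perform $N$ independent probes.
3. For each recorded candidate $(y,i,g)$, estimate $g(y)$ and $g(s_i)$. Call the candidate a *defect* if the estimates differ by more than $9\eta$.
4. If there is no defect, return $M$.
5. Otherwise choose one defect $(y,i,g)$. If its residue exceeds $3\eta$, append $y$ to $S$. If not, add $g$ to $\Sigma$.

The two updates in Step 5 correspond to closing a table and to adding a counterexample. In round $k$ we use $\beta_k=\beta/(6k^2)$ and
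$$K=\Big\lceil \eta^{-2}\Big(r\,\#O+2\ln\frac{r\,\#A}{\beta_k}\Big)\Big\rceil,\qquad N=\Big\lceil\eta^{-1}\ln\frac1{\beta_k}\Big\rceil,\qquad R=\Big\lceil\eta^{-2}\ln\frac{2B}{\beta_k}\Big\rceil,$$
where
$$B=\#\Sigma\cdot\big(r+r\,\#A\,K+N(K+3m)\big)+6mN$$
bounds the number of estimates in the round.

### 3.3 Termination & correctness

We state the theorem and derive it from two lemmas and a cost bound, which are proved in the next section.

**Theorem 1.** *Suppose that the states reachable from $x$ can be partitioned into $n$ cells of $d_m$-diameter at most $\varepsilon/(40m^2)$. This holds in particular if they fall into $n$ behavioural classes. Then, with probability at least $1-\beta$, the algorithm $L^{sim}$ stops within $n^2$ rounds and returns a pointed system $M$ with at most $n$ states and*
$$d_E(x,M)\le\varepsilon ,$$
*in time polynomial in $n$, $m$, $\#A$, $\#O$, $1/\varepsilon$, $\log(1/\beta)$ and the running time of $E$. If $E$ is linear, $d_m$ may be replaced by $d_m^{\rm lin}$ in the hypothesis.*

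*Proof.* Conditional on the history before round $k$, each of the following events has probability at most $\beta_k$.

- *Some estimate of the round is inaccurate.* There are at most $B$ estimates, and each fails with probability at most $2e^{-2R\eta^2}\le\beta_k/B$.
- *The conjecture is not faithful.* By Fact 2, each of its $r\,\#A$ distributions has expected error at most $\eta/2$. Its error exceeds $\eta$ with probability at most $e^{-K\eta^2/2}\le\beta_k/(r\,\#A)$.
- *The conjecture is faithful, $d_E(x,M)>\varepsilon$, and no candidate has gap above $11\eta$.* By Lemma 3 this has probability at most $(1-\eta)^N\le\beta_k$.

Since $\sum_k3\beta_k<\beta$, with probability at least $1-\beta$ none of these events ever occurs. By Lemma 4 the algorithm then stops within $n^2$ rounds with $r\le n$.

With accurate estimates, a candidate with gap above $11\eta$ is a defect. The last round has no defect, and so $d_E(x,M)\le\varepsilon$. The running time is bounded in Proposition 1. ∎

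### 3.4 Termination Lemmas

We first show that a probe exposes a wrong conjecture with noticeable probability. This needs no assumption on the system.

**Lemma 3.** *Fix a filled table and a faithful conjecture with $d_E(x,M)>\varepsilon$. With probability at least $\eta$, a probe records a candidate with gap above $11\eta$.*

*Proof.* For the data chosen in P1, put
$$\Delta=\mathrm{TV}(Q_{\mu_{y,a}},Q_{\delta(i)(a)}).$$
Let $G$ be the sum of all gaps recorded by the probe. We bound $\mathbb E\Delta$ from below in terms of $\varepsilon$, and from above in terms of $\mathbb E\,G$.

*The lower bound.* Fix $e$. For $0\le t\le m$ define $H_t\in\mathcal D(O^m)$ as follows. Perform the first $t$ steps of $e$ from $x$. Replace $x_0$ by $1$ and each $x_l$, $1\le l\le t$, by $\kappa(x_l)$. Perform the remaining steps in $M$. Then $H_0=P^e_1$ and $H_m=P^e_x$.

Classification uses fresh calls, so $x_1,\dots,x_{t-1}$ may be classified before step $t$. Hence both $H_{t-1}$ and $H_t$ arise by carrying out P1 for this $e$ and $t$ and appending a random word to $u$. The appended word has distribution $Q_{\delta(i)(a)}$ for $H_{t-1}$, and $Q_{\mu_{y,a}}$ for $H_t$. By convexity,
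$$\mathrm{TV}(H_{t-1},H_t)\le\mathbb E[\Delta\mid e,t].$$
Summing over $t$ and averaging over $e$ gives
$$\mathbb E\Delta\ge d_E(x,M)/m>\varepsilon/m=40m\eta.\tag{1}$$

*The upper bound.* Condition on P1 and P2, and abbreviate $\mu=\mu_{y,a}$. By the choice of $W$,
$$\mathrm{TV}(Q_\nu,Q_{\delta(i)(a)})=Q_\nu(W)-Q_{\delta(i)(a)}(W).$$
Using the inequality of Lemma 1 twice, we obtain
$$\Delta\le Q_\mu(W)-Q_{\delta(i)(a)}(W)+2\,\mathrm{TV}(\nu,\mu).\tag{2}$$

Let $\mathbb E'$ denote expectation over P4. The definitions of the tests give
$$Q_{\delta(i)(a)}(W)=g(i),\qquad Q_\mu(W)=\mathbb E'g^o(i'),\qquad g(y)=\mathbb E'g^o(y').$$
Consequently
$$Q_\mu(W)-Q_{\delta(i)(a)}(W)=\big(g(y)-g(i)\big)+\mathbb E'\big(g^o(i')-g^o(y')\big).\tag{3}$$

Now
$$|g(y)-g(i)|\le|g(y)-g(s_i)|+|g(s_i)-g(i)|.$$
The first summand is the gap of $(y,i,g)$. By Lemma 2, the second is at most $m\eta$ plus the expected sum of the gaps in $\mathrm{Reset}(g,i)$. In the same way, $|g^o(y')-g^o(i')|$ is at most the gap of $(y',i',g^o)$, plus $(m-1)\eta$, plus the expected sum of the gaps in $\mathrm{Reset}(g^o,i')$.

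Insert these bounds in (3) and (2) and take expectations. As $\mathbb E\,\mathrm{TV}(\nu,\mu)\le\eta/2$ by Fact 2, we get
$$\mathbb E\Delta\le\mathbb E\,G+2m\eta.\tag{4}$$

By (1) and (4), $\mathbb E\,G>38m\eta$. There are at most $3m$ candidates, so the largest gap has expectation above $12\eta$. Since it is at most $1$, it exceeds $11\eta$ with probability at least $\eta$. ∎

Next we bound the number of updates.

**Lemma 4.** *Assume the hypothesis of Theorem 1. As long as all estimates are accurate, we have $r\le n$, and Step 5 is executed at most $n^2-1$ times.*

*Proof.* Put $\rho(y,z)=\max_{g\in\Sigma}|g(y)-g(z)|$. This pseudometric can only grow during the run. Every state of $X$ that the algorithm handles is reachable from $x$. By Fact 1, every recorded test varies by at most $\eta$ on each cell.

Suppose Step 5 appends $y$. Its residue exceeds $3\eta$, so $\rho(y,s_j)>\eta$ for all $j$. Thus the states in $S$ lie in distinct cells. This gives $r\le n$ and at most $n-1$ updates of this kind.

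Call a pair $(C,i)$ of a cell and an index *separated* if $\rho(z,s_i)>6\eta$ for all $z\in C$. A separated pair stays separated. Suppose Step 5 adds the test of the defect $(y,i,g)$, and let $C$ be the cell of $y$. The residue is at most $3\eta$, so $\rho(y,s_i)\le5\eta$ before the update, and $(C,i)$ was not separated. On the other hand $|g(y)-g(s_i)|>7\eta$, and hence $|g(z)-g(s_i)|>6\eta$ for all $z\in C$. So the update separates $(C,i)$.

A pair with $s_i\in C$ is never separated. There are therefore at most $n(n-1)$ updates of the second kind, and at most $n^2-1$ in total. ∎

It remains to count the cost. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the parameters and in $1/\beta$.

**Proposition 1.** *A run with at most $n^2$ rounds and $r\le n$ makes*
$$\tilde{\mathcal O}\big(n^5\,\#O\;m^9\varepsilon^{-4}\,(n\,\#A+m^2/\varepsilon)\big)$$
*simulator calls. Its running time is polynomial in this number and the running time of $E$.*

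*Proof.* We have $\#\Sigma<n^2$, $K=\tilde{\mathcal O}(n\,\#O\,\eta^{-2})$, $N=\tilde{\mathcal O}(\eta^{-1})$ and $R=\tilde{\mathcal O}(\eta^{-2})$. A round spends at most $BRm$ calls on estimates and at most $r\,\#A\,K+N(K+3m)$ calls otherwise. Multiplying by $n^2$ gives the bound.

Every test is a test from P3 or a residual of one. It is described by the coins of $E$, the conjecture of the round that created it, a position, the distribution $\nu$, and $\mathcal O(m)$ outputs and states. It does not refer to $\Sigma$ or $\kappa$. Running it takes at most $m$ steps of $e$ and two likelihood computations, which are polynomial by Lemma 1. ∎

## 4 Examples

We apply the theorem in four settings and then show its limits. In the corollaries, success has probability at least $1-\beta$. Running times are also polynomial in the alphabet sizes, $\log(1/\beta)$ and the running times of the experiments.

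**Example 1 (Hidden Markov models).** A finite pointed Markov chain in our sense is a hidden Markov model that emits on its transitions. Let $E$ run the chain for $m$ steps. Then $d_E=d^{\rm lin}_m$ is the total variation distance between the distributions of traces of length $m$, and Theorem 1 reads as follows.

**Corollary 1.** *Suppose that the states of a Markov chain have at most $n$ distinct distributions of length-$m$ traces. From its simulator one can compute, in time polynomial in $n$, $m$ and $1/\varepsilon$, a hidden Markov model with at most $n$ states whose length-$m$ trace distribution is within $\varepsilon$ of the true one in total variation.*

In the other common convention, output and successor are independent given the state. Then each $\mu_{s_i,a}$ is a product distribution. To obtain a model of the same form, quadruple $K$ and replace $\delta(i)(a)$ by the product of its marginals. The conjecture is then faithful with the same probability bound, and the proofs use no other property of its entries besides their polynomial bit length.

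Rewinding is essential, assuming that learning parity with noise is hard [6, 7]. Under the same assumption, $n$ cannot be replaced by the size of the smallest model with the right trace distribution. For a simulator could draw the whole trace in its first step and replay it afterwards, and it would then provide nothing beyond independent traces.

**Example 2 (Nested properties).** Let $\#A=1$, and fix a horizon $H\ge1$ and a width $c\ge1$. A *formula* has the form
$$\varphi=L_q[F;\varphi_1,\dots,\varphi_{c'}],\qquad 0\le c'\le c,\quad q\in\mathbb R,$$
where $F:O^H\times\{0,1\}^{(H+1)c'}\to\{0,1\}$ is monotone in its Boolean arguments. It holds at $z_0$ if a random path $z_0,o_1,z_1,\dots,o_H,z_H$ makes $F$ true with probability at least $q$. Here $F$ is applied to the outputs and to the truth values of each $\varphi_j$ at each $z_t$.

The *depth* of a formula is the nesting depth of the operators $L_q$. We write $\varphi^{-\sigma}$ for the result of lowering every threshold by $\sigma$. These formulas include the probabilistic logic used in [2] and the negation-free, time-bounded PCTL\* formulas with thresholds of the form $\ge q$.

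**Corollary 2.** *Let a Markov chain have $n$ behavioural classes, and let $k\ge1$ and $\sigma\in(0,1)$. From its simulator one can compute, in time $\mathrm{poly}(n)\cdot(2cH/\sigma)^{\mathcal O(k)}$, a chain $M$ with at most $n$ states such that, simultaneously for all formulas $\varphi$ of depth at most $k$,*
$$x\models\varphi\ \Rightarrow\ M\models\varphi^{-\sigma}\qquad\text{and}\qquad M\models\varphi\ \Rightarrow\ x\models\varphi^{-\sigma}.$$

*Proof.* Put $\alpha=\sigma/(4c(H+1))\le1/8$ and $J=\lceil8\sigma^{-2}\ln(1/\alpha)\rceil$. Let $E_0$ do nothing. Let $E_k$ sample $J$ paths of length $H$ and run $E_{k-1}$ afresh from each of the $H+1$ states of each path. Its length is less than $(J(H+1))^k$.

From the outputs of $E_k$ we compute a verdict for each formula of depth at most $k$. We evaluate $F$ on each path using the recursive verdicts for the subformulas, and accept if $F$ is true on a fraction of at least $q-\sigma/2$ of the paths. We claim that, in any chain,

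- a state satisfying $\varphi$ is accepted with probability at least $1-\alpha$;
- a state violating $\varphi^{-\sigma}$ is accepted with probability at most $\alpha$.

Each path involves at most $c(H+1)$ recursive verdicts. By induction, monotonicity and a union bound, $F$ evaluates to true on a path with probability at least $q-\sigma/4$ in the first case, and at most $q-3\sigma/4$ in the second. The $J$ evaluations are independent, so Fact 2 bounds the error by $e^{-J\sigma^2/8}\le\alpha$.

Apply Theorem 1 to $E_k$ with $\varepsilon=1/2$. If $x\models\varphi$, then $M$ is accepted with probability at least $1/2-\alpha>\alpha$, so $M\models\varphi^{-\sigma}$. The other implication is symmetric. ∎

**Example 3 (A teacher who only names experiments).** With two or more actions, no learner can efficiently achieve accuracy in all experiments unaided. The usual combination lock shows this: a system may reveal an output only after one secret action sequence of length $\Theta(n)$. It is enough, however, to be told where to look. The teacher need not supply an event, a formula or a probability.

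**Corollary 3.** *Assume the hypothesis of Theorem 1 for $d_m$. Suppose that a teacher accepts a conjecture if $d_m(x,M)\le\varepsilon$, and otherwise names an experiment $E$ of length $m$ with $d_E(x,M)>\varepsilon$. Then an accepted conjecture with at most $n$ states is found after fewer than $n^2$ rejections, in time polynomial in $n$, $m$ and $1/\varepsilon$.*

*Proof.* In each round, submit the conjecture and use the teacher's experiment for the probes. Lemma 3 allows $E$ to depend on the conjecture, and Lemma 4 does not depend on $E$. Outside the failure events in the proof of Theorem 1, every rejection therefore leads to an update. ∎

**Example 4 (Bisimulation quotients).** We return to the task considered in [2].

**Corollary 4.** *Suppose that the reachable states fall into at most $n$ behavioural classes.*

1. *For states $y,z$ produced by the simulator, $d_E(y,z)$ can be approximated within $\varepsilon$ in time polynomial in $n$, $m$ and $1/\varepsilon$.*
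2. *Suppose that $n$ and $\sigma>0$ are given, that $d_E(y,z)\ge\sigma$ for all inequivalent reachable $y,z$, and that $\varepsilon$ is smaller than every non-zero transition probability of the quotient. Then the reachable quotient can be computed in time polynomial in $n$, $m$, $1/\sigma$ and $1/\varepsilon$. Its states and labelled transition graph are found exactly, and each transition distribution within $\varepsilon$ in total variation.*

*Proof.* (1) Learn models $M_y$ and $M_z$ from the initial states $y$ and $z$, with accuracy $\varepsilon/3$. Write $P^e$ and $\bar P^e$ for their outcome distributions under $e$. Then
$$d_E(M_y,M_z)=\mathbb E_{e\sim E}\,\mathbb E_{w\sim P^e}\max\{0,\,1-\bar P^e(w)/P^e(w)\}.$$
The integrand lies in $[0,1]$ and is computable by Lemma 1. A sample mean therefore approximates it within $\varepsilon/3$.

(2) Part 1 with accuracy $\sigma/3$ decides the equivalence of two states. Start with the representative $x$. For each representative and action, draw
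$$K'=\mathcal O\big(\varepsilon^{-2}(n\,\#O+\log(n\,\#A/\beta))\big)$$
successors. Compare each with the current representatives, and make it a new representative if it is equivalent to none. Run each comparison with error probability $\beta/(2n^2\,\#A\,K')$.

With probability at least $1-\beta/2$ all comparisons are correct, and there are at most $n$ representatives. By Fact 2, with probability at least $1-\beta/2$ every empirical distribution of outputs and classes is within $\varepsilon$ of the true one. By the choice of $\varepsilon$ it then has the same support. So the classes found include that of $x$ and are closed under transitions. ∎

The exponential dependence on depth in Corollary 2 cannot be avoided, and the margin in Corollary 4 cannot be dropped. The following construction uses the familiar recursive sharing of a bit by parity.

**Proposition 2.** *For every $k$ there is a Markov chain with $6k+2$ states and transition probabilities in $\{0,\frac12,1\}$, with states $u^0,u^1$ such that $d_m(u^0,u^1)=0$ for all $m<2^k$. Moreover, there is a formula $\varphi$ of horizon $1$, width $2$ and depth $2k+1$ with $u^0\models\varphi$ and $u^1\not\models\varphi^{-1/4}$.*

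*Proof.* The states are $u_h^b$ for $0\le h\le k$ and $v_h^{cd}$ for $1\le h\le k$, where $b,c,d$ are bits. The transitions are as follows.

- The state $u_0^b$ emits $b$ and stays where it is.
- For $h\ge1$, the state $u_h^b$ emits $*$ and moves to a uniformly chosen $v_h^{cd}$ with $c\oplus d=b$.
- The state $v_h^{cd}$ either emits $\mathsf l$ and moves to $u_{h-1}^c$, or emits $\mathsf r$ and moves to $u_{h-1}^d$, each with probability $\frac12$.

Put $u^b=u_k^b$.

For a rooted tree $\theta$ with outputs on its edges, let $\lambda_\theta(z)$ be the probability that the calls described by $\theta$, started at $z$, produce these outputs. Each $P^e_z(w)$ equals $\lambda_\theta(z)$ for a tree with $m$ edges determined by $e$ and $w$. Gluing trees at their roots multiplies these probabilities.

We show by induction on $h$ that $\lambda_\theta(u_h^0)=\lambda_\theta(u_h^1)$ whenever $\theta$ has fewer than $2^h$ edges. This is trivial for $h=0$. For $h\ge1$, multiplicativity lets us assume that the root has a single edge. We may also assume that this edge is labelled $*$ and that the $f$ edges directly below it are labelled $\mathsf l$ or $\mathsf r$, as otherwise both values are $0$. Glue the subtrees below the $\mathsf l$-edges into $\theta_{\mathsf l}$, and those below the $\mathsf r$-edges into $\theta_{\mathsf r}$. Then
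$$\lambda_\theta(u_h^b)=2^{-1-f}\sum_{c\oplus d=b}\lambda_{\theta_{\mathsf l}}(u_{h-1}^c)\,\lambda_{\theta_{\mathsf r}}(u_{h-1}^d).$$
One of the two trees has fewer than $2^{h-1}$ edges, so its factor does not depend on its bit. Hence the sum does not depend on $b$.

For the formula, let $\langle o\rangle(\psi_1,\dots,\psi_j)$ say that, with probability at least $\frac12$, the next output is $o$ and the successor satisfies all of $\psi_1,\dots,\psi_j$. Put
$$\varphi_0^b=\langle b\rangle(),\qquad \varphi_h^b=\langle *\rangle\big(\langle\mathsf l\rangle(\varphi_{h-1}^0),\ \langle\mathsf r\rangle(\varphi_{h-1}^b)\big).$$
By induction, the two inner formulas both hold at $v_h^{cd}$ exactly when $c=0$ and $d=b$. So $\varphi_h^b$ holds at $u_h^b$ and fails at $u_h^{1-b}$. The same induction applies with all thresholds equal to $\frac14$. Take $\varphi=\varphi_k^0$. ∎

A learner making fewer than $2^k$ calls is itself an experiment, so its output has the same distribution on $u^0$ and on $u^1$. But these states have different pointed quotient graphs, and no model satisfies Corollary 2 for both with $\sigma=1/8$ and depth $2k+1$. On either task the learner therefore fails with probability at least $1/2$ for one of the two states. The same applies to answering the single logical query $\varphi$, which has only $\mathcal O(k)$ distinct subformulas.

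## 5 Conclusions

For probabilistic systems accessed through a rewindable simulator, we now have an answer to the question of Barlocco and Kupke. Exact logical queries can cost exponentially many calls in the size of the quotient. Yet for any given efficient experiment the teacher can be dispensed with, and a model no larger than the quotient is found in polynomial time. The number of states of the underlying system does not enter the bound.

Several questions remain. The exponents in Proposition 1 are large, and we have made no attempt to obtain a practical implementation. Our bound is polynomial in the number of behaviours, whereas Liu and Moitra's bound for conditional queries is polynomial in a linear dimension; a common generalisation would bring in the linear weighted automata mentioned in [2]. Finally, we have treated one family of functors. The proof relies on sampling of transitions and on efficient likelihoods in finite models, and it would be useful to know which other types of coalgebra provide both.
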